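\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\DeclareMathOperator{\arccot}{arccot}
\begin{document}

\title{On the uniqueness of characterizations by regression of linear combinations of record values and order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the regression of a non-zero linear combination of record values on two record values which strictly enclose its terms. We prove that two continuous distributions with a common support give the same regression if and only if they have proportional hazards or both regressions are linear. The regression is linear exactly when the parent variable is an increasing polynomial in an exponential variable, with a bound on the degree computed from the coefficients. We also solve the same problem for order statistics, where certain pairs with proportional odds form one more exceptional family. No differentiability is assumed.\\

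\noindent {\it AMS Subject Classification}. 62G30, 62E10, 39B22.
\end{abstract}

\begin{center}
\section{Introduction and results}
\end{center}

Many characterization theorems prescribe the regression of a record value, or of a sum or difference of record values, on two other record values, and then identify the parent distribution. We study the question common to all of them: when can two distributions have the same regression? For background see Nevzorov (2001) and Pakes (2004).

Let $R_1<R_2<\ldots$ be the upper record values in a sequence of independent copies of a random variable $X$ with continuous cdf $F$. Denote by $l_F$ and $r_F$ the end points of the support of $F$, and put
\[
H_F(x)=-\ln(1-F(x)),\qquad Q_F(z)=\inf\{x: H_F(x)\ge z\},\quad z>0 .
\]
Thus $X$ is distributed as $Q_F(\xi)$, where $\xi$ is standard exponential. Throughout the paper $m\ge1$ and $N\ge2$ are integers, and $c_1,\ldots,c_{N-1}$ are real numbers, not all zero. We call a function $h$ {\it admissible} if it is continuous in $(l_F,r_F)$ and is not constant on the part of the support of $F$ in this interval. Our object is
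\begin{equation}\label{rho}
\rho_F(u,v)=E\Big[\sum_{j=1}^{N-1}c_jh(R_{m+j})\ \Big|\ R_m=u,\ R_{m+N}=v\Big],
\end{equation}
where $u$ and $v$ are in the support and $0<F(u)<F(v)<1$. Conditional expectations are taken in their continuous versions; see (\ref{version}).

Bairamov et al.\ (2005) characterize the exponential distribution by (\ref{rho}) with $N=2$. Yanev et al.\ (2008) allow one covariate to be non-adjacent. Yanev (2012) allows both, for a single term $h(R_{m+j})$, under conditions on the derivatives of $F$ and $h$; Yanev (2017) raises the question of weakening these conditions. Akhundov and Nevzorov (2007) and Yanev (2010) treat the mean of consecutive record values when the second covariate is at most two spacings away, and the latter paper leaves larger gaps open. In all these results the coefficients have one sign.

Uniqueness can fail when the signs are mixed. Akhundov and Nevzorov (2008) found that
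\begin{equation}\label{AN}
E[R_3-R_2\mid R_1=u,R_4=v]=\frac{v-u}{3}
\end{equation}
holds both for the exponential distribution and for the Weibull distribution with shape $1/2$. Yanev and Ahsanullah (2009), whose paper is our starting point, study this effect for other spacings and ask which coefficients single out the exponential law. We know of no earlier result that covers arbitrary coefficients and an arbitrary regression function.

For record values the answer depends on the coefficients through one integer,
\begin{equation}\label{d}
d=\min\Big\{l\ge1:\ \sum_{j=1}^{N-1}c_j\,(N-j)\,j^{\,l}\ne0\Big\}.
\end{equation}
The Vandermonde determinant shows that $1\le d\le N-1$ and that each of these values occurs. Our main result is the following.

\medskip
{\bf Theorem 1.} {\it Let $F$ and $G$ be continuous cdf's with the same support, and let $h$ be admissible. Then $\rho_F=\rho_G$ if and only if at least one of the following holds:

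(a) $1-G=(1-F)^c$ for some $c>0$;

(b) $h\circ Q_F$ and $h\circ Q_G$ are polynomials of degree at most $d$.

\noindent Equality of the regressions still implies (a) or (b) if the sum in (\ref{rho}) is enlarged by finitely many terms $c_i'h(R_i)$, with $i\le m$ or $i\ge m+N$, which are integrable under $F$ and $G$.}
\medskip

Alternative (a) is the familiar free constant in the exponential characterizations. It disappears once one value $F(x)\in(0,1)$ is known. If $d=1$, then (b) makes $H_G$ an affine function of $H_F$, and so implies (a). This gives the next corollary.

\medskip
{\bf Corollary 1.} {\it Suppose $\sum_j c_j\,j(N-j)\ne0$, as is the case when the coefficients have one sign. Under the assumptions of Theorem 1, $\rho_F=\rho_G$ if and only if $1-G=(1-F)^c$ for some $c>0$.}
\medskip

Take $G$ exponential. Among distributions with the support of $G$, Corollary 1 removes the differentiability conditions of Yanev (2012) and settles the problem of Yanev (2010) for all gaps.

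Next we identify alternative (b) in terms of the regression itself. Denote
\[
\alpha=\frac1N\sum_{j=1}^{N-1}c_j(N-j),\qquad \beta=\frac1N\sum_{j=1}^{N-1}c_j\,j .
\]

{\bf Theorem 2.} {\it Let $F$ be continuous and $h$ admissible. Then $\rho_F(u,v)$ is a linear function of $h(u)$ and $h(v)$, possibly with a constant term, if and only if $h\circ Q_F$ is a polynomial of degree at most $d$. In that case $\rho_F(u,v)=\alpha h(u)+\beta h(v)$.}
\medskip

By Theorems 1 and 2, {\it every regression (\ref{rho}) which is not linear in $h(u)$ and $h(v)$ determines $F$, among continuous distributions with the same support, up to proportional hazards}. The effect seen in (\ref{AN}) is therefore confined to linear regressions. For $h(x)=x$ the Weibull distributions with a linear regression are those with shapes $1,1/2,\ldots,1/d$.

For the spacing $R_{m+j}-R_{m+i}$ the sum in (\ref{d}) with $l=1$ is $(j-i)(N-i-j)$. If $i+j=N$, the sum with $l=2$ is $ij(j-i)$. Hence $d=2$ if $i+j=N$, and $d=1$ otherwise.

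\medskip
{\bf Corollary 2.} {\it Let $F$ be continuous and $1\le i<j\le N-1$. Then
\begin{equation}\label{spacing}
E[R_{m+j}-R_{m+i}\mid R_m=u,R_{m+N}=v]=\frac{j-i}{N}(v-u)
\end{equation}
if and only if $l_F$ is finite and $X$ is distributed as $l_F+\lambda_1\xi+\lambda_2\xi^2$, where $\lambda_1,\lambda_2\ge0$, $\lambda_1+\lambda_2>0$, and $\lambda_2=0$ unless $i+j=N$.}
\medskip

This corrects Theorem 2 of Yanev and Ahsanullah (2009), and the list of solutions of (\ref{AN}) quoted there. The laws with $\lambda_1\lambda_2>0$ have to be added when the covariates are placed symmetrically, and the Weibull law has to be removed when they are not. Both facts can be checked directly: for $Q_F(z)=\lambda_1z+\lambda_2z^2$, the left-hand side of (\ref{spacing}) equals
\[
\frac{j-i}{N}(v-u)+\lambda_2\,\frac{(j-i)(i+j-N)}{N(N+1)}\,\big(H_F(v)-H_F(u)\big)^2 .
\]

Finally, we consider the order statistics $X_{1:M}<\ldots<X_{M:M}$ of a sample of size $M\ge m+N$ from $F$, and
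\[
\rho^*_F(u,v)=E\Big[\sum_{j=1}^{N-1}c_jh(X_{m+j:M})\ \Big|\ X_{m:M}=u,\ X_{m+N:M}=v\Big].
\]
For $h(x)=x$ this is the expectation of an arbitrary L-statistic in a sample of size $N-1$ from $F$ truncated to $(u,v)$. The case $N=2$ is the doubly truncated mean, studied by Ruiz and Navarro (1996).

Here $d$ no longer tells the whole story. Let $B_j$ have the beta distribution with parameters $j$ and $N-j$. Let $P_l(t)=\frac1{l!}\frac{d^l}{dt^l}(t^2-t)^l$ be the Legendre polynomials on $[0,1]$, and write
\begin{equation}\label{K}
K(t)=\sum_{j=1}^{N-1}c_j\Pr(B_j>t)=\sum_{l=0}^{N-1}\kappa_lP_l(t),\qquad S=\{l\ge1:\kappa_l\ne0\}.
\end{equation}
We shall see that $d=\min S$. With $\arccot$ taking values in $(0,\pi)$, define
\[
Z_l=\Big\{\omega\in\mathbb R:\ \sum_{j=1}^l\arccot\frac{\omega}{j}\in\pi\mathbb Z\Big\},\qquad Z=\bigcap_{l\in S}Z_l .
\]
The sum decreases strictly from $l\pi$ to $0$, so $Z_l$ has $l-1$ points. For example, $Z_1=\emptyset$, $Z_2=\{0\}$ and $Z_3=\{-1,1\}$. Let $\mathcal T$ be the space of real functions on $\mathbb R$ whose derivative is a linear combination of $\cos\omega x$ and $\sin\omega x$, $\omega\in Z$. If $Z$ is empty, $\mathcal T$ consists of the constants.

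\medskip
{\bf Theorem 3.} {\it Let $F$ and $G$ be continuous cdf's with the same support and with left-continuous quantile functions $F^{-1}$ and $G^{-1}$. Let $h$ be admissible. Then $\rho^*_F=\rho^*_G$ if and only if at least one of the following holds:

(a) $F=G$;

(b) $h\circ F^{-1}$ and $h\circ G^{-1}$ are polynomials of degree at most $d$;

(c) for some positive $\theta\ne1$ and some $T\in\mathcal T$,
\[
G=\frac{\theta F}{1+(\theta-1)F}\quad\mbox{and}\quad h(F^{-1}(t))=T\big(\ln(1+(\theta-1)t)\big),\quad 0<t<1 .
\]}

The first relation in (c) says that $F$ and $G$ have proportional odds. If $d=1$, then (c) cannot occur and (b) implies (a). For a spacing with $i+j=N$ we have $K(t)=K(1-t)$. Then $S$ consists of even numbers and contains $2$, so that $Z=\{0\}$ and $T$ is linear. Solving (c) for $F$ and $G$, we obtain the following.

\medskip
{\bf Corollary 3.} {\it Let $1\le i<j\le N-1$. Two different continuous distributions with the same support give the same regression of $X_{m+j:M}-X_{m+i:M}$ on $X_{m:M}$ and $X_{m+N:M}$ if and only if $i+j=N$ and either both quantile functions are polynomials of degree at most two, or the support is a bounded interval on which the distributions have densities proportional to $e^{\lambda x}$ and $e^{-\lambda x}$, for some $\lambda\ne0$.}
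\medskip

With $N=3$ this lists all pairs with a common support and the same doubly truncated Gini mean difference. The trigonometric terms in (c) also occur. The combination $2X_{2:5}-3X_{3:5}+2X_{4:5}$ has $S=\{3\}$, and its regression on $X_{1:5}$ and $X_{5:5}$ is the same for
\[
F^{-1}(t)=\sin\ln(1+t)\qquad\mbox{and}\qquad G^{-1}(t)=\sin\ln\frac{2}{2-t}.
\]

Two of our tools are standard for functional equations. Expansion near the diagonal $u=v$ is used, under smoothness assumptions, in the equality problem for means; see Losonczi et al.\ (2019). Smoothing by convolution handles linear equations such as the one in Theorem 2, which is a relative of the mean value characterizations of quadratic polynomials by Haruki (1979) and Acz\'el (1985). The equation $\rho_F=\rho_G$, however, is not linear, and $G$ may be singular with respect to $F$. The main steps are Lemma 2, which shows that the solutions have an algebraic form, and Lemma 3, which examines their poles.

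The next three sections contain the proofs of the theorems.

\begin{center}
\section{Proof of Theorem 1}
\end{center}

For a locally bounded measurable function $f$ on an open interval, and $a<b$ in this interval, put
\[
A_f(a,b)=\sum_{j=1}^{N-1}c_jEf(a+(b-a)B_j)=-\int_0^1f(a+(b-a)t)K'(t)\,dt .
\]
If $\varphi$ is an increasing affine map, then
\begin{equation}\label{affine}
A_{g\circ\varphi}(a,b)=A_g(\varphi(a),\varphi(b)).
\end{equation}

The sequence $(R_i)$ is distributed as $(Q_F(\Gamma_i))$, where $\Gamma_i$ are the partial sums of independent standard exponential variables (see Nevzorov (2001)), and $H_F(Q_F(z))=z$. Given $\Gamma_m=a$ and $\Gamma_{m+N}=b$, the variable $\Gamma_{m+j}$ is distributed as $a+(b-a)B_j$. Therefore
\begin{equation}\label{version}
\rho_F(u,v)=A_{h\circ Q_F}(H_F(u),H_F(v)).
\end{equation}

The densities of $B_1,\ldots,B_{N-1}$ are linearly independent polynomials. Hence the polynomial $K$ has degree $n\ge1$, and $S$ is not empty. We write $f_0=f$ and let $f_j$ be an indefinite integral of $f_{j-1}$. We need three lemmas.

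\medskip
{\bf Lemma 1.} {\it (i) With $p_j=(-1)^jK^{(j)}(1)$ and $q_j=(-1)^jK^{(j)}(0)$, we have $p_n=q_n\ne0$ and
\begin{equation}\label{parts}
A_f(a,b)=\sum_{j=1}^n\frac{p_jf_j(b)-q_jf_j(a)}{(b-a)^j}.
\end{equation}

(ii) If $f$ is infinitely differentiable and $W_{a,b}(z)=(z-a)(b-z)/(b-a)$, then
\begin{equation}\label{rodrigues}
A_f(a,b)=\alpha f(a)+\beta f(b)+\sum_{l\in S}\frac{\kappa_l}{l!}\int_a^bW_{a,b}(z)^lf^{(l+1)}(z)\,dz .
\end{equation}

(iii) We have $\min S=d$. For $f$ as in (ii), locally uniformly as $b-a\to0$,
\begin{equation}\label{diag}
A_f(a,b)=\alpha f(a)+\beta f(b)+C_0f^{(d+1)}(a)(b-a)^{d+1}+O((b-a)^{d+2}),
\end{equation}
where $C_0=\kappa_d\,d!/(2d+1)!\ne0$.}
\medskip

{\bf Proof.} Integrating by parts $n$ times gives (i), since $K^{(n)}$ is a non-zero constant. One integration by parts in the other direction, with $K(1)=0$, gives
\[
A_f(a,b)=K(0)f(a)+\int_a^bK\Big(\frac{z-a}{b-a}\Big)f'(z)\,dz .
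\]
Here $K(0)=\alpha+\beta$ and $\kappa_0=\sum_jc_jEB_j=\beta$. Moreover,
\[
P_l\Big(\frac{z-a}{b-a}\Big)=\frac{(-1)^l}{l!}\frac{d^l}{dz^l}W_{a,b}(z)^l .
\]
Inserting (\ref{K}) and integrating the $l$th term by parts $l$ times, we get (ii).

By (ii), $\min S$ is the least $l\ge1$ such that $A_f(0,1)\ne0$ for $f(t)=t^l(1-t)$. Now
\[
E[B_j^l(1-B_j)]=\frac{j(j+1)\cdots(j+l-1)\,(N-j)}{N(N+1)\cdots(N+l)},
\]
and $j(j+1)\cdots(j+l-1)$ is $j^l$ plus a linear combination of $j,\ldots,j^{l-1}$. Thus $\min S=d$. Finally, (\ref{diag}) follows from (ii) and
\[
\int_a^bW_{a,b}(z)^l\,dz=\frac{(l!)^2}{(2l+1)!}(b-a)^{l+1}.
\]
The lemma is proved.

\medskip
In Lemmas 2 and 3, $\varphi:I\to J$ is an increasing homeomorphism of open intervals. The function $f:I\to\mathbb R$ is locally bounded, left-continuous and not constant, and $g=f\circ\varphi^{-1}$. We assume that for some continuous function $e$ on $I$
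\begin{equation}\label{main}
A_f(a,b)-A_g(\varphi(a),\varphi(b))=e(b)-e(a),\qquad a<b,\quad a,b\in I .
\end{equation}
These assumptions are symmetric: they also hold for $g$, $f$, $\varphi^{-1}$ and $-e\circ\varphi^{-1}$ in place of $f$, $g$, $\varphi$ and $e$. By a M\"obius map we mean a rational function of degree one.

\medskip
{\bf Lemma 2.} {\it Either $\varphi$ is a M\"obius map, or both $f_n$ and $g_n$ are rational functions.}
\medskip

{\bf Proof.} We first show that
\begin{equation}\label{alt}
\mbox{$\varphi$ is rational or $f_n$ is rational.}
\end{equation}
Consider the continuous curve
\[
\gamma(z)=\big(z,\ \varphi(z),\ f_n(z),\ldots,f_1(z),\ g_n(\varphi(z)),\ldots,g_1(\varphi(z)),\ e(z)\big),\qquad z\in I .
\]
Insert (\ref{parts}) in (\ref{main}), move all terms to the left, and multiply by $(b-a)^n(\varphi(b)-\varphi(a))^n$. The result is $\Phi(\gamma(a),\gamma(b))=0$ for $a<b$, where $\Phi(x,y)$ is a polynomial in two vectors of length $2n+3$. Every term of $\Phi$ contains the factor $y_1-x_1$, except for the one coming from $f_n$. As $p_n=q_n$,
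\begin{equation}\label{top}
\Phi(x,y)=p_n(y_2-x_2)^n(y_3-x_3)\qquad\mbox{whenever } x_1=y_1 .
\end{equation}
In particular $\Phi(x,x)=0$, and so
\begin{equation}\label{sym}
\Phi(\gamma(a),\gamma(b))\,\Phi(\gamma(b),\gamma(a))=0\qquad\mbox{for all } a,b\in I .
\end{equation}

Let $\mathcal A$ be the algebra of complex functions on $I$ generated by the constants and the coordinates of $\gamma$. It has no non-zero nilpotent elements. Its elements are continuous, so a non-zero polynomial in $z$ is not a zero divisor. Let $\mathcal B\supset\mathcal A$ be the ring of fractions with numerator in $\mathcal A$ and such a polynomial as denominator. Then $\mathcal B$ is a finitely generated algebra over the field $\mathbb C(z)$, again without non-zero nilpotent elements.

Let $\Omega$ be an algebraic closure of $\mathbb C(z)$, and let $\Sigma$ be the set of $\mathbb C(z)$-algebra homomorphisms $\mathcal B\to\Omega$. By Hilbert's Nullstellensatz (Lang (2002), Chapter IX, \S1), $\Sigma$ is not empty, and an element of $\mathcal B$ annihilated by all $\sigma\in\Sigma$ is nilpotent, hence zero.

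Let $\sigma,\tau\in\Sigma$. If $U_i,V_i\in\mathcal A$ and $\sum_iU_i(a)V_i(b)=0$ on $I\times I$, then $\sum_i\sigma(U_i)\tau(V_i)=0$. Indeed, by bilinearity we may take the $U_i$ linearly independent over $\mathbb C$, and then every $V_i$ is zero. Applied to (\ref{sym}), this gives
\[
\Phi(\sigma\gamma,\tau\gamma)\,\Phi(\tau\gamma,\sigma\gamma)=0
\]
in the field $\Omega$. The vectors $\sigma\gamma$ and $\tau\gamma$ have the same first coordinate $z$. By (\ref{top}),
\[
\sigma(\varphi)=\tau(\varphi)\qquad\mbox{or}\qquad\sigma(f_n)=\tau(f_n).
\]
Suppose $\sigma(\varphi)\ne\tau(\varphi)$ for one pair, so that $\sigma(f_n)=\tau(f_n)$. Any other homomorphism differs on $\varphi$ from one of these two, and so agrees with both on $f_n$. It follows that for $\psi=\varphi$ or for $\psi=f_n$ the value $\sigma(\psi)$ does not depend on $\sigma\in\Sigma$.

The set $\Sigma$ is closed under composition with the automorphisms of $\Omega$ over $\mathbb C(z)$. The common value is thus fixed by all of them, and so it is an element $\psi_0$ of $\mathbb C(z)$. Every $\sigma$ annihilates $\psi-\psi_0$, whence $\psi=\psi_0$ in $\mathcal B$. So $\psi$ agrees with a rational function outside a finite set and, by continuity, on all of $I$. This proves (\ref{alt}). By symmetry, $\varphi^{-1}$ is rational or $g_n$ is rational.

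Now suppose that $\varphi$ is not a M\"obius map and that $f_n$ is not rational. Then $\varphi$ is rational and $\varphi^{-1}$ is not. Hence $g_n$ is rational, and so are $g_{n-1},\ldots,g_1$. Fix $a_0<\ldots<a_n$ in $I$. By (\ref{parts}) and (\ref{main}), each of the functions
\[
-e(b)+\sum_{j=1}^n\frac{p_jf_j(b)}{(b-a_i)^j},\qquad i=0,\ldots,n,
\]
is rational for $b\in I$, $b>a_n$. The matrix $((b-a_i)^{-j})_{i,j=0}^n$ is a non-singular Vandermonde matrix. Solving the system, we see that $f_n$ is rational to the right of $a_n$. Since $a_n$ can be any point of $I$, $f_n$ is rational on $I$, a contradiction. The same argument applies to $g_n$, and the lemma is proved.

\medskip
{\bf Lemma 3.} {\it If $f_n$ and $g_n$ are rational, then either $\varphi$ is affine, or $f$ and $g$ are polynomials of degree at most $d$.}
\medskip

{\bf Proof.} By left continuity, $f$ is the left derivative of $f_1$. So $f=f_n^{(n)}$ and, likewise, $g=g_n^{(n)}$ are non-constant rational functions. Remove from $I$ the finitely many points where $g'(\varphi(z))=0$, and let $I_0$ be one of the remaining intervals. Since $f=g\circ\varphi$, the function $\varphi$ is analytic in $I_0$.

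Put $\nu=d+1\ge2$. By (\ref{diag}) and (\ref{main}), locally uniformly in $I_0$,
\[
e(b)-e(a)=C_0\big[f^{(\nu)}(a)-g^{(\nu)}(\varphi(a))\varphi'(a)^\nu\big](b-a)^\nu+O((b-a)^{\nu+1}).
\]
Hence $e$ is constant in $I_0$, and then the bracket vanishes. With $y=\varphi(z)$ we have
\begin{equation}\label{ode}
f(z)=g(y),\qquad f^{(\nu)}(z)=g^{(\nu)}(y)\Big(\frac{dy}{dz}\Big)^\nu .
\end{equation}
Thus, if one of $f$ and $g$ is a polynomial of degree at most $d$, so is the other. We assume that neither is, and prove that $\varphi$ is affine in $I_0$.

By the first equation in (\ref{ode}), $\varphi$ in $I_0$ is a branch of an algebraic function. Let $\mathcal X$ be its compact connected Riemann surface (Forster (1981), \S8). On $\mathcal X$, $z$ and $y$ are non-constant meromorphic functions, so each takes every value in $\mathbb C\cup\{\infty\}$. By (\ref{parts}), $A_f$ and $A_g$ are rational functions of two variables. By the identity theorem, (\ref{ode}) holds on $\mathcal X$, and
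\begin{equation}\label{cont}
A_f(z(\mathfrak q),z(\mathfrak p))=A_g(y(\mathfrak q),y(\mathfrak p))
\end{equation}
holds as an identity of meromorphic functions of $(\mathfrak q,\mathfrak p)\in\mathcal X\times\mathcal X$. Since $f'(z)=g'(y)\,dy/dz$, we also have
\begin{equation}\label{inv}
\frac{f(z)^d\,f^{(\nu)}(z)}{f'(z)^\nu}=\frac{g(y)^d\,g^{(\nu)}(y)}{g'(y)^\nu}.
\end{equation}

Let $\chi(k)=\prod_{i=1}^d(1-i/k)$. The left-hand side of (\ref{inv}) tends to $\chi(-k)>1$ at a finite pole of $f$ of order $k$. It tends to $\chi(k)\in[0,1)$ at a pole of order $k$ at infinity. The same is true for $g$ and the right-hand side.

\medskip
{\it Case 1: $f$ or $g$ has a finite pole.} By symmetry we may suppose that $f$ has a pole $z_0\in\mathbb C$. Choose $\mathfrak p_0\in\mathcal X$ with $z(\mathfrak p_0)=z_0$. Then $y_0=y(\mathfrak p_0)$ is a pole of $g$, and it is finite by (\ref{inv}). As $f_n$ is rational, all of $f_1,\ldots,f_n$ have poles at $z_0$, of strictly decreasing orders. The same holds for $g_1,\ldots,g_n$ at $y_0$.

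Let $j$ be the least index with $p_j\ne0$. Fix $\mathfrak q$ such that $a=z(\mathfrak q)$, $a^*=y(\mathfrak q)$ and $f(a)=g(a^*)$ are finite; this excludes finitely many points. By (\ref{parts}), as $\mathfrak p\to\mathfrak p_0$,
\[
\frac{A_f(a,z(\mathfrak p))}{f_j(z(\mathfrak p))}\to\frac{p_j}{(z_0-a)^j},\qquad
\frac{A_g(a^*,y(\mathfrak p))}{g_j(y(\mathfrak p))}\to\frac{p_j}{(y_0-a^*)^j}.
\]
Now (\ref{cont}) gives
\[
\Big(\frac{z(\mathfrak q)-z_0}{y(\mathfrak q)-y_0}\Big)^j=\lim_{\mathfrak p\to\mathfrak p_0}\frac{f_j(z(\mathfrak p))}{g_j(y(\mathfrak p))}.
\]
The right-hand side does not depend on $\mathfrak q$. So $(z-z_0)/(y-y_0)$ is constant on $\mathcal X$, and $\varphi$ is affine in $I_0$.

\medskip
{\it Case 2: $f$ and $g$ are polynomials of degrees greater than $d$.} Choose $\mathfrak p_0$ with $z(\mathfrak p_0)=\infty$; then $y(\mathfrak p_0)=\infty$. Since $\chi(k)$ increases strictly for $k>d$, (\ref{inv}) shows that $f$ and $g$ have the same degree $k\ge\nu$.

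Near infinity $f$ and $g$ have $k$th roots with simple poles, and these roots are locally invertible. Taking $k$th roots in $f(z)=g(y)$, we find that near $\mathfrak p_0$ the function $y$ is a convergent Laurent series $\lambda z+\mu+O(1/z)$ with $\lambda\ne0$. Replace $y$ by $(y-\mu)/\lambda$ and $g(\cdot)$ by $g(\lambda\,\cdot+\mu)$. This preserves (\ref{ode}). If now $y\equiv z$, then $\varphi$ is affine in $I_0$. Otherwise
\[
y=z+\varepsilon z^{1-s}+O(z^{-s})
\]
with $\varepsilon\ne0$ and an integer $s\ge2$. If $C$ is the leading coefficient of $g$, then
\begin{equation}\label{difference}
f(z)-g(z)=g(y)-g(z)=Ck\varepsilon z^{k-s}+O(z^{k-s-1}).
\end{equation}
The left-hand side is a polynomial, so $s\le k$.

Write $(x)_\nu=x(x-1)\cdots(x-\nu+1)$ and compare the coefficients of $z^{k-s-\nu}$ in
\[
f^{(\nu)}(z)-g^{(\nu)}(z)=g^{(\nu)}(y)\Big(\frac{dy}{dz}\Big)^\nu-g^{(\nu)}(z).
\]
On the left, by (\ref{difference}), the coefficient is $Ck\varepsilon\,(k-s)_\nu$. On the right it is $C\varepsilon\,(k)_\nu[(k-\nu)+\nu(1-s)]$. Therefore
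\begin{equation}\label{indicial}
\frac{(k-s)_\nu}{(k)_\nu}=1-\frac{s\nu}{k}.
\end{equation}
The left-hand side is the probability that a uniformly chosen $\nu$-element subset of $\{1,\ldots,k\}$ contains none of $1,\ldots,s$. The complementary event is a union of $s$ events, each of probability $\nu/k$. They are not disjoint, because $s\ge2$ and $\nu\ge2$. So the left-hand side of (\ref{indicial}) is strictly greater than the right-hand side, a contradiction.

\medskip
Thus $\varphi$ is affine in each interval $I_0$. If $\varphi_1$ and $\varphi_2$ are two of these affine maps, then $g\circ\varphi_1=f=g\circ\varphi_2$ as rational functions. Hence $g$ is invariant under the increasing affine map $\varphi_1\circ\varphi_2^{-1}$. Unless it is the identity, such a map has an infinite orbit, and this would make $g$ constant. So $\varphi_1=\varphi_2$, and the lemma is proved.

\medskip
{\bf Proof of Theorem 1.} Since the supports coincide, $F$ and $G$ are constant on the same intervals. Hence $H_G=\varphi\circ H_F$ in $(l_F,r_F)$ for an increasing bijection $\varphi$ of $(0,\infty)$, which is then a homeomorphism, and $Q_F=Q_G\circ\varphi$. Put $f=h\circ Q_F$ and $g=h\circ Q_G$, so that $f=g\circ\varphi$. The function $Q_F$ is increasing and left-continuous. Its values lie in $(l_F,r_F)$ and form a dense subset of the support. So $f$ is locally bounded, left-continuous and not constant. By (\ref{version}), $\rho_F=\rho_G$ is equivalent to (\ref{main}) with $e=0$.

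\medskip
{\bf Sufficiency.} Under (a) we have $\varphi(z)=cz$, and (\ref{affine}) applies. Under (b), formula (\ref{rodrigues}) shows that both $A_f(a,b)$ and $A_g(\varphi(a),\varphi(b))$ equal $\alpha f(a)+\beta f(b)$.

\medskip
{\bf Necessity.} We treat the enlarged sum at once. The terms with $i=m$ and $i=m+N$ contribute equally under $F$ and $G$. Let $a=H_F(u)$ and $b=H_F(v)$. By the Markov property, the regression of $h(R_i)$ under $F$ is
\[
\frac{(m-1)!}{(i-1)!\,(m-i-1)!\,a^{m-1}}\int_0^af(z)z^{i-1}(a-z)^{m-i-1}\,dz
\]
for $i<m$, and it is
\[
\frac1{(r-1)!}\int_b^\infty f(z)(z-b)^{r-1}\exp(b-z)\,dz
\]
for $i=m+N+r$, $r\ge1$. By the integrability assumption these are continuous functions of $a$ and of $b$, respectively. The same holds under $G$. Hence equality of the regressions gives
\[
A_f(a,b)-A_g(\varphi(a),\varphi(b))=e^*(a)+e(b),\qquad 0<a<b,
\]
with continuous $e^*$ and $e$. As $a\uparrow b$, both $A_f(a,b)$ and $A_g(\varphi(a),\varphi(b))$ tend to $K(0)f(b)$ by left continuity. So $e^*=-e$, and (\ref{main}) holds.

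By Lemmas 2 and 3, either (b) holds or $\varphi$ is a M\"obius map. In the second case $\varphi(\infty)=\infty$ and $\varphi(0+)=0$ force $\varphi(z)=cz$, which is (a). This proves the theorem.

\begin{center}
\section{Proof of Theorem 2}
\end{center}

Put $f=h\circ Q_F$.

\medskip
{\bf Sufficiency.} Let $f$ be a polynomial of degree at most $d$. By (\ref{rodrigues}), $A_f(a,b)=\alpha f(a)+\beta f(b)$. The equality $f(H_F(u))=h(u)$ holds on the range of $Q_F$ and, by continuity, at all points of the support in $(l_F,r_F)$. Now (\ref{version}) gives $\rho_F(u,v)=\alpha h(u)+\beta h(v)$.

\medskip
{\bf Necessity.} Suppose the regression is linear. Taking $u=Q_F(a)$ and $v=Q_F(b)$, we have, for some constants,
\begin{equation}\label{lin}
A_f(a,b)=\alpha'f(a)+\beta'f(b)+\eta,\qquad 0<a<b .
\end{equation}
Let $f^\varepsilon(z)=\int f(z+x)\psi_\varepsilon(x)\,dx$, where $\psi_\varepsilon$ is an infinitely differentiable probability density with compact support in $(0,\varepsilon)$. Then $f^\varepsilon$ is infinitely differentiable and, by (\ref{affine}), satisfies (\ref{lin}). As $\varepsilon\to0$, $f^\varepsilon\to f$ in $L^1$ on compact subintervals of $(0,\infty)$. In particular, $f^\varepsilon$ is not constant for small $\varepsilon$.

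Letting $b\downarrow a$, we get $(\alpha+\beta-\alpha'-\beta')f^\varepsilon=\eta$. So $\alpha'+\beta'=\alpha+\beta$ and $\eta=0$. By (\ref{diag}),
\[
(\beta'-\beta)\big(f^\varepsilon(b)-f^\varepsilon(a)\big)=C_0(f^\varepsilon)^{(d+1)}(a)(b-a)^{d+1}+O((b-a)^{d+2}).
\]
The terms of first order give $\beta'=\beta$, and then $(f^\varepsilon)^{(d+1)}=0$. The polynomials of degree at most $d$ form a closed subspace of $L^1$ on each compact interval. Hence $f$ equals such a polynomial almost everywhere and, being left-continuous, everywhere. This proves the theorem.

\begin{center}
\section{Proof of Theorem 3}
\end{center}

Unlike $(0,\infty)$, the interval $(0,1)$ has increasing M\"obius bijections which are not affine. The next lemma deals with them.

\medskip
{\bf Lemma 4.} {\it Let $\varphi(z)=y_0-\lambda/(z-z_0)$ on an open interval $I$, where $\lambda>0$, $y_0$ and $z_0$ are real, and $z_0\notin I$. Let $f$ be locally bounded and left-continuous on $I$, and $g=f\circ\varphi^{-1}$. Then
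\begin{equation}\label{mob}
A_f(a,b)=A_g(\varphi(a),\varphi(b)),\qquad a<b,\quad a,b\in I,
\end{equation}
if and only if $f(z)=T(\ln|z-z_0|)$ for some $T\in\mathcal T$.}
\medskip

{\bf Proof.} By (\ref{affine}) we may take $z_0=0$ and $\varphi(z)=-1/z$. Suppose first that $f$ is infinitely differentiable. Since $\varphi(z)-\varphi(a)=(z-a)/(az)$,
\[
W_{\varphi(a),\varphi(b)}(\varphi(z))=\varphi'(z)\,W_{a,b}(z).
\]
Applying (\ref{rodrigues}) to $f$ and to $g$, and substituting $y=\varphi(z)$ in the integrals for $g$, we obtain
\begin{equation}\label{delta}
A_f(a,b)-A_g(\varphi(a),\varphi(b))=\sum_{l\in S}\frac{\kappa_l}{l!}\int_a^bW_{a,b}(z)^l\Delta_l(z)\,dz,
\end{equation}
where
\[
\Delta_l(z)=f^{(l+1)}(z)-g^{(l+1)}(\varphi(z))\varphi'(z)^{l+1}.
\]
Suppose some $\Delta_l$, $l\in S$, is not identically zero. Take the least such $l$ and a point $a$ with $\Delta_l(a)\ne0$. As $b\downarrow a$, the right-hand side of (\ref{delta}) is asymptotic to a non-zero multiple of $(b-a)^{l+1}$. Therefore (\ref{mob}) holds if and only if $\Delta_l\equiv0$ for all $l\in S$.

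Let $\delta=z\,d/dz$. Then $z^{l+1}f^{(l+1)}=\delta(\delta-1)\cdots(\delta-l)f$. For $y=-1/z$ we have $y\,d/dy=-\delta$ and $z\varphi'(z)=-y$, so that
\[
z^{l+1}g^{(l+1)}(y)\varphi'(z)^{l+1}=(-y)^{l+1}g^{(l+1)}(y)=\delta(\delta+1)\cdots(\delta+l)f .
\]
Consequently
\[
z^{l+1}\Delta_l=-D_l(\delta)\,\delta f,\qquad\mbox{where}\quad D_l(x)=\prod_{j=1}^l(x+j)-\prod_{j=1}^l(x-j).
\]
The polynomial $D_l$ has degree $l-1$. For real $\omega$, with $\mathrm i=\sqrt{-1}$,
\[
\frac{\mathrm i\omega+j}{\mathrm i\omega-j}=\exp\Big(-2\mathrm i\arccot\frac\omega j\Big).
\]
Hence the $l-1$ numbers $\mathrm i\omega$, $\omega\in Z_l$, are roots of $D_l$. So they are simple, and there are no other roots. In the variable $\ln|z|$ the operator $\delta$ is ordinary differentiation. Thus $\Delta_l\equiv0$ for all $l\in S$ exactly when $\delta f$ is a linear combination of the functions $\exp(\mathrm i\omega\ln|z|)$, $\omega\in Z$. This proves the lemma for smooth $f$, and in particular its ``if'' part.

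Now let $f$ be any solution of (\ref{mob}), and let $I'$ be an open interval with compact closure in $I$. For $c$ close to $1$ the function $f(cz)$ is a solution on $I'$. This follows from (\ref{affine}), because the corresponding function of $y$ is $g(y/c)$. Equation (\ref{mob}) is linear in $f$. So averaging over $c$, with smooth densities concentrating at $1$, gives smooth solutions which converge to $f$ in $L^1(I')$. They lie in the finite-dimensional space $\{T(\ln|z|):T\in\mathcal T\}$. Hence $f$ equals an element of this space almost everywhere in $I'$, and everywhere in $I'$ by left continuity. By analyticity $T$ does not change when $I'$ is enlarged. The lemma is proved.

\medskip
{\bf Proof of Theorem 3.} Let $U_{i:M}$ be the order statistics of a uniform sample on $(0,1)$. Given $U_{m:M}=a$ and $U_{m+N:M}=b$, the variable $U_{m+j:M}$ is distributed as $a+(b-a)B_j$. Hence, with $f=h\circ F^{-1}$,
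\[
\rho^*_F(u,v)=A_f(F(u),F(v)).
\]
As in Section 2, $G=\varphi\circ F$ for an increasing homeomorphism $\varphi$ of $(0,1)$, the function $f$ is locally bounded, left-continuous and not constant, and $g=h\circ G^{-1}$ equals $f\circ\varphi^{-1}$. Thus $\rho^*_F=\rho^*_G$ is equivalent to (\ref{main}) with $e=0$.

The increasing M\"obius bijections of $(0,1)$ are
\begin{equation}\label{odds}
\varphi(t)=\frac{\theta t}{1+(\theta-1)t},\qquad\theta>0 .
\end{equation}
For $\theta\ne1$ the pole of this map is $z_0=1/(1-\theta)$, and $\ln|t-z_0|$ differs from $\ln(1+(\theta-1)t)$ by a constant. The space $\mathcal T$ is invariant under translations, so the condition on $f$ in Lemma 4 is the one in (c).

\medskip
{\bf Sufficiency.} Case (a) is trivial, case (b) follows from (\ref{rodrigues}), and case (c) follows from Lemma 4.

\medskip
{\bf Necessity.} Suppose $\rho^*_F=\rho^*_G$. By Lemmas 2 and 3, either (b) holds or $\varphi$ has the form (\ref{odds}). If $\theta=1$, we have (a). If $\theta\ne1$, Lemma 4 gives (c). This proves the theorem.

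\end{document}
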